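\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Consistent Parameter Estimation for Nonlinear Diffusions\\
Using Mean Response Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harlim, Li and Zhang proposed to estimate the parameters of an It\^o diffusion
by fitting finitely many derivatives of a linear response operator. They proved
that the mean response to constant forcing recovers every ergodic linear model.
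We prove global consistency of the same equations for nonlinear models in any
dimension $n$. For a Gaussian equilibrium and any linear space of
energy-conserving quadratic terms, the equations determine generic parameters
up to one unavoidable sign. When all quadratic interactions are unknown, $4n$
matrix statistics suffice, which is optimal up to a constant factor. For a
general smooth family with $d$ parameters, including multiplicative or
degenerate noise, $2\lfloor d/n\rfloor+4$ matrix statistics recover every member
of the family once a generic, arbitrarily small, parameter-independent
potential has been added.
\end{abstract}

\section{Introduction}

A stochastic model is useful for prediction only after its parameters have been
determined. The equilibrium density often cannot do this, since quantities such
as friction and mode coupling need not appear in it. The response to a weak
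external force carries more information, and by the fluctuation-dissipation
theory (FDT) it can be computed from unperturbed data. Harlim, Li and Zhang
\cite{HLZ} turned this observation into an inference method, which matches
finitely many \emph{essential statistics} of the response operator.

The basic question about the method is consistency: do the fitting equations
force the true parameters? Theorem~1 of \cite{HLZ} gives a positive answer for
$dx=Cx\,dt+D\,dW_t$. The value and slope of the mean response at $t=0$ determine
$C$ and $DD^\top$. Two low-dimensional nonlinear examples are also analyzed
there. For a three-mode turbulence model, the mean response is shown to
determine the two coupling constants only up to a common sign, which a second
observable resolves. The later numerical work \cite{ZLH} assumes an invertible
Jacobian at the true parameter and examines identifiability through sensitivity
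tests, while \cite{ZHL} treats model error. We know of no global consistency
theorem for these equations that covers nonlinear models in arbitrary
dimension.

General identifiability theorems are available when one can choose what to
measure. Sontag \cite{Sontag} showed that $2d+1$ generic experiments separate
the distinguishable members of an analytic family with $d$ parameters, and
Wieck-Sosa and Shalizi \cite{WS} identify dynamic models from $2d+1$ random
features. Nonparametric results such as \cite{Nickl} use the whole transition
operator. Here we have no such freedom. As in the linear theorem of \cite{HLZ},
the observable is $x$ and the forcing is constant.

We prove two results. Theorem~\ref{thm:quad} treats quadratic drifts with a
Gaussian equilibrium, and contains the linear theorem as a special case. The
nonlinearity may have about $n^3/3$ unknown coefficients, of any size, while
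each statistic has $n^2$ entries. We establish uniqueness for weak nonlinearity
and then propagate it, by showing that the fitting map is proper and is singular
only in codimension two. Theorem~\ref{thm:gen} removes both the Gaussian and the
polynomial structure and applies to all parameter values, at the price of adding
one generic background potential. Its dimension count follows the embedding
theorems of Takens \cite{Takens} and of Sauer, Yorke and Casdagli \cite{SYC}. The
transversality needed for that count comes from the second variation of the
statistics under rapidly oscillating potentials.

Section~2 recalls the fitting equations. Section~3 treats the quadratic models,
including a version of the method that uses no derivative beyond the first.
Section~4 treats general diffusions, and Section~5 discusses the scope of the
results. Two algebraic computations are placed in the Appendices.

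\section{A brief overview of the essential statistics}

Let $x\in\R^n$ solve $dx=a(x,\theta)\,dt+b(x,\theta)\,dW_t$, with generator
$\cL$ and equilibrium density $p$. Tildes mark the trial model, whose parameter
is $\tilde\theta$. For the observable $x$ and constant forcing, the FDT response
operator and its trial counterpart are the $n\times n$ matrices
\[
k(t)=\E_p[x(t)B(x(0))^\top],\qquad
\hat k(t)=\E_{\tilde p}[\tilde x(t)B(\tilde x(0))^\top],\qquad B=-\nabla\log p .
\]
As in \cite{HLZ}, the true density defines $B$ in both expressions. Put
$M_i=k^{(i)}(0)$ and $\hat M_i=\hat k^{(i)}(0)$. The method of order $m$ solves
\begin{equation}\label{fit}
\hat M_i(\tilde\theta)=M_i,\qquad i=0,\dots,2m-1 .
\end{equation}

In all models below, $a$ and $bb^\top$ are smooth and $\cL^*p=0$. The functions
$x,a,bb^\top,B$ and their derivatives have moments of all orders under $p$ and
$\tilde p$. The superposition principle \cite[Theorem~2.5]{Trevisan} says that
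if $\cL^*p=0$ and $a,bb^\top$ are $p$-integrable, then the martingale problem has
a solution with marginal $p$ at all times. This solution is unique because $a$
and $(bb^\top)^{1/2}$ are locally Lipschitz. It\^o's formula now gives
\begin{equation}\label{der}
k^{(i)}(t)=\E_p[(\cL^ix)(x(t))\,B(x(0))^\top],\qquad
M_i=\int(\cL^ix)B^\top p\,dx,\qquad
\hat M_i=\int(\tilde\cL^ix)B^\top\tilde p\,dx .
\end{equation}
Ergodicity is needed to compute these statistics from one time series, but it
plays no role in the proofs.

\section{The parameter estimation problem for turbulence models}

We identify a symmetric bilinear map $P:\R^n\times\R^n\to\R^n$ with a linear map
on symmetric matrices by $P(zz^\top)=P(z,z)$. Its transpose $P^\top$ is taken
with respect to the trace form, and $|P|^2=\tr PP^\top$. Consider
\begin{equation}\label{model}
dx=\big(Cx+P(x,x)-P(S)\big)\,dt+D\,dW_t,
\end{equation}
where $S$ is positive definite and
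\[
CS+SC^\top+DD^\top=0,\qquad x^\top S^{-1}P(x,x)\equiv0 .
\]
Comparing powers of $x$ in the stationary Fokker--Planck equation shows that
these are exactly the models with additive noise and drift of degree at most two
for which the centered Gaussian with covariance $S$ is invariant. We take
$\theta=(S,C,P)$, which also determines $DD^\top$.

Let $\cV_S$ be the space of all $P$ satisfying the second constraint. Let
$\cV^0_S$ be the subspace with the Liouville property
$\nabla\cdot P(x,x)=0$, or equivalently $P(S)=0$. The turbulence model of
\cite{Majda,HLZ} has $P\in\cV_S^0$ and $S$ a multiple of $I$. To allow for prior
knowledge of the interactions, we prescribe for each $S$ an arbitrary linear
subspace $\cN_S\subset\cV_S$, and require $P\in\cN_S$ and
$\tilde P\in\cN_{\tilde S}$.

\begin{theorem}\label{thm:quad}
Fix $S$, and assume one of the following:
\begin{enumerate}
\item[(i)] $\cN_S=\{0\}$ and $m=1$;
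\item[(ii)] $\cN_S$ is arbitrary and $m\ge1+n(n+1)/4$;
\item[(iii)] $\cN_S=\cV_S$ or $\cN_S=\cV_S^0$, and $m\ge2n$.
\end{enumerate}
There is a nonzero polynomial $f$ on $\R^{n\times n}\times\cN_S$, equal to $1$ in
case (i), with the following property. If the true parameter satisfies
$f(C,P)\ne0$, then the solutions of \eqref{fit} are exactly $(S,C,P)$ and
$(S,C,-P)$. Moreover, for each $R$ there is a constant $c$, depending on the true
parameter, such that
\begin{equation}\label{stab}
\min_\pm|\tilde P\pm P|\le c\sum_{i=0}^{2m-1}|\hat M_i(S,C,\tilde P)-M_i|
\qquad(\tilde P\in\cN_S,\ |\tilde P|\le R).
\end{equation}
\end{theorem}

Case (i) is Theorem~1 of \cite{HLZ}. The statement is sharp in three respects.
First, the reflection $x\mapsto-x$ changes $P$ to $-P$ and preserves $k$, so the
sign is never identified. This is the obstruction found for a triad in
\cite[Proposition~1]{HLZ}. Second, an exceptional set is necessary, since two
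uncoupled triads can be reflected separately. Third, if
$(2m-2)n^2<\dim\cN_S$, the constant rank theorem applied to the polynomial map
$P\mapsto(M_2,\dots,M_{2m-1})$ gives a continuum of solutions at generic
parameters. Since $\dim\cV_S=n(n^2-1)/3$ and $\cV^0_S$ has codimension at most
$n$, the models in (iii) require $m>n/6$.

\subsection{The essential statistics}

Since $M_0=I$ and $\hat M_0=\tilde SS^{-1}$, the first equation gives
$\tilde S=S$. After the change of variables $x\mapsto S^{-1/2}x$, we may assume
$S=\tilde S=I$ and drop the subscript $S$. Then
\[
\cL=\cL_0+N\cdot\nabla,\qquad \cL_0=Cx\cdot\nabla-C:\nabla^2,\qquad
N=P(x,x)-P(I),
\]
and $M_i=\E[(\cL^ix)x^\top]$, where $\E$ is the standard Gaussian expectation.
These formulas make sense for every $C$, and we use them without a stability
constraint on $C$. On polynomials, the Gaussian adjoint $\cL^\dagger$ is obtained
by replacing $(C,P)$ with $(C^\top,-P)$. Hence $M_1=C$, so the second equation
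gives $\tilde C=C$ and $\tilde D\tilde D^\top=DD^\top$. This proves case (i).

From $\cL x-Cx=N$ and $\cL^\dagger x-C^\top x=-N$ we obtain
\[
M_{j+2}-CM_{j+1}-M_{j+1}C+CM_jC=-2F_j,\qquad
F_j(C,P):=\tfrac12\E[(\cL^jN)N^\top].
\]
With $F=(F_0,\dots,F_{2m-3})$, the remaining equations in \eqref{fit} are
therefore equivalent to
\[
F(C,\tilde P)=F(C,P).
\]
The polynomial $F_j$ is homogeneous of degree $j+2$ in $(C,P)$, and it is even
in $P$ by reflection.

To find its quadratic part in $P$, put $h_Q=x^\top Qx-\tr Q$ for symmetric $Q$.
Then $\cL_0h_Q=h_{C^\top Q+QC}$ and $\E[h_Qh_{Q'}]=2\tr QQ'$. The components of
$N$ have this form. Writing $\Gamma Y=CY+YC^\top$ for symmetric $Y$, we get
\begin{equation}\label{expand}
F_j=\Sigma_j+(\text{terms of degree at least 4 in }P),\qquad
\Sigma_j:=P\Gamma^jP^\top,\qquad F_0=PP^\top .
\end{equation}
We write $\Sigma=(\Sigma_0,\dots,\Sigma_{2m-3})$. Up to a constant, the
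generating function $Pe^{t\Gamma}P^\top$ is the weak-coupling approximation of
Mori's memory kernel \cite{Mori}.

\subsection{The weakly nonlinear problem}

In this subsection $n\ge3$, and we allow complex $C$ and $P$. The subscript
$\CC$ denotes complexification, and transposes involve no conjugation. Let
$r_1,\dots,r_n$ be a basis with dual basis $l_1,\dots,l_n$, and put
$u_{jk}=P(r_j,r_k)$ and $w_{jk}=P(l_j,l_k)$. Since
$e^{t\Gamma}Y=e^{tC}Ye^{tC^\top}$,
\begin{equation}\label{kernel}
Pe^{t\Gamma}P^\top=\sum_{j,k}P(e^{tC}r_j,e^{tC}r_k)\,w_{jk}^\top .
\end{equation}
If $Cr_j=\lambda_jr_j$, this equals
$\sum_{j,k}e^{(\lambda_j+\lambda_k)t}u_{jk}w_{jk}^\top$. Call $C$
\emph{nonresonant} if the sums $\lambda_j+\lambda_k$, $j\le k$, are distinct. In
that case each product $u_{jk}w_{jk}^\top$ is determined by \eqref{kernel}.

This leaves one unknown scalar for each pair, and energy conservation ties the
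scalars together. Indeed, for any $E\in\cV_\CC$ and $E_{jk}=E(r_j,r_k)$,
polarization gives
\begin{equation}\label{cyc}
r_i^\top E_{jk}+r_j^\top E_{ki}+r_k^\top E_{ij}=0,
\quad\text{so that}\quad r_k^\top E_{jj}=-2r_j^\top E_{jk},\quad r_j^\top E_{jj}=0 .
\end{equation}
Form a graph whose nodes are the unordered pairs $jk$, including $jj$. For each
ordered pair $(j,k)$ with $j\ne k$, join $jj$ to $jk$. This is the complete graph
on $n$ vertices with every edge subdivided. Call the edge $(j,k)$ \emph{intact}
if $r_k^\top u_{jj}\ne0$, and \emph{broken} otherwise. For an intact edge, both
$u_{jj}$ and $u_{jk}$ are nonzero.

\begin{lemma}\label{sync}
Let $\mathcal Z$ be empty, a single node, or $\{12,34\}$. Suppose that all edges
avoiding $\mathcal Z$ are intact. If $P'\in\cV_\CC$ satisfies
$P'(r_j,r_k)\in\CC u_{jk}$ for all $jk\notin\mathcal Z$, then $P'\in\CC P$.
\end{lemma}

\begin{proof}
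Write $P'(r_j,r_k)=s_{jk}u_{jk}$. Applying \eqref{cyc} to $P$ and $P'$ gives
$s_{jj}=s_{jk}$ along each edge avoiding $\mathcal Z$. The graph stays connected
when $\mathcal Z$ is removed, so these scalars have a common value $s$. Put
$E=P'-sP$. For $jk\in\mathcal Z$ and any $i$, the first identity in \eqref{cyc}
involves no other node of $\mathcal Z$. It therefore gives $r_i^\top E_{jk}=0$.
Hence $E=0$.
\end{proof}

The next lemma is the main algebraic step. It controls the linearized problem
even at typical resonant matrices, and it is proved in Appendix~A.

\begin{lemma}\label{codim}
Fix any nonzero $P\in\cV_\CC$. The matrices $C$ for which
\begin{equation}\label{lin}
\dot P\Gamma^jP^\top+P\Gamma^j\dot P^\top=0\qquad\text{for all }j\ge0
\end{equation}
has a nonzero solution $\dot P\in\cV_\CC$ form an algebraic subset of
$\CC^{n\times n}$ of codimension at least two.
\end{lemma}

We also need to recover all the $\Sigma_j$ from the first few.

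\begin{lemma}\label{trunc}
In cases (ii) and (iii), the following holds for $(C,P)$ outside an algebraic
subset of $\CC^{n\times n}\times\cN_\CC$ of codimension at least two. If
$\Sigma_j(C,P')=\Sigma_j(C,P)$ for $j\le2m-3$, then this equality holds for all
$j$. The same is true of the equations in \eqref{lin}.
\end{lemma}

\begin{proof}
The operator $\Gamma$ acts on a space of dimension $n(n+1)/2$. In case (ii) this
is at most $2m-2$, so the Cayley--Hamilton theorem applies, with no exceptional
set. For $n=3$, case (iii) is contained in case (ii). For $n\ge4$, see
Appendix~B.
\end{proof}

\subsection{Determining a nonlinearity of arbitrary strength}

We use the following standard facts about semialgebraic sets (see \cite{BCR}).
Semialgebraic maps do not increase dimension, and locally injective ones
preserve it. A closed semialgebraic set of codimension at least two does not
disconnect Euclidean space. A semialgebraic null set lies in the zero set of a
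nonzero polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
We may assume $\cN\neq\{0\}$, and hence $n\ge2$. It suffices to show that, off a
proper algebraic set, $F(C,\cdot)$ takes the value $F(C,P)$ only at $\pm P$ and
$\partial_PF(C,P)$ is injective on $\cN$. The bound \eqref{stab} then follows
near $\pm P$ from the injectivity, and elsewhere by compactness.

If $\dim\cN=1$, both properties hold for $P\ne0$, because $\tr F_0=|P|^2$. If
$n=2$, then $P(z,z)=(v^\top z)z^\perp$ and
$2F_0=|v|^2I+v^\perp(v^\perp)^\top$, with the same conclusion. So let $n\ge3$ and
$q:=\dim\cN\ge2$.

\emph{Step 1: the singular set has codimension at least two.}
By Lemmas~\ref{codim} and \ref{trunc}, the common complex zeros of the
$q\times q$ minors of $\partial_P\Sigma$ have codimension at least two. Here we
use that $\{P=0\}$ has codimension $q$. By \eqref{expand}, each $q\times q$ minor
of $\partial_PF$ is homogeneous in $(C,P)$. It equals the corresponding minor of
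$\partial_P\Sigma$, of degree $q$ in $P$, plus terms of higher degree in $P$. In
particular, not all these minors are zero.

Suppose that they all vanish on a complex hypersurface. They then have a
nonconstant homogeneous common factor $h$. Let $h_0$ be the part of $h$ of lowest
degree in $P$. It has the same total degree as $h$, so it is nonconstant. The
lowest part of a product is the product of the lowest parts, so $h_0$ divides
every $q\times q$ minor of $\partial_P\Sigma$. This is a contradiction. Thus the
set $Z$ of real $(C,P)$ at which $\partial_PF$ is not injective has real
codimension at least two.

\emph{Step 2: uniqueness on an open set.}
Consider the real pairs for which $C$ is nonresonant with real eigenvalues and,
in its eigenbasis, all edges are intact and all $w_{jk}\ne0$. They form a
nonempty open set, since a generic basis works for any $P\ne0$. Choose
$(C_0,P_0)$ in this set, outside the exceptional set of Lemma~\ref{trunc}, with
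$\partial_P\Sigma$ injective. If $\Sigma(C_0,P')=\Sigma(C_0,P_0)$, then
Lemma~\ref{trunc} and \eqref{kernel} give
\[
P'(r_j,r_k)P'(l_j,l_k)^\top=u_{jk}w_{jk}^\top\ne0 .
\]
Lemma~\ref{sync} yields $P'=sP_0$, and then $s^2=1$.

The map $F^\epsilon(C,P)=\epsilon^{-2}F(C,\epsilon P)$ is polynomial in
$(\epsilon,C,P)$ and equals $\Sigma$ at $\epsilon=0$. We claim that, for
$(\epsilon,C,P)$ near $(0,C_0,P_0)$, the only solutions $P'\in\cN$ of
$F^\epsilon(C,P')=F^\epsilon(C,P)$ are $\pm P$. Otherwise there are
$(\epsilon_\nu,C_\nu,P_\nu)\to(0,C_0,P_0)$ with solutions $P'_\nu\ne\pm P_\nu$.
The trace of the first equation gives $|P'_\nu|=|P_\nu|$. Passing to a
subsequence and changing signs, we obtain $P'_\nu\to P_0$. Any limit of
$(P'_\nu-P_\nu)/|P'_\nu-P_\nu|$ then lies in the kernel of
$\partial_P\Sigma(C_0,P_0)$, which is impossible. Fixing a small $\epsilon\ne0$,
we obtain a nonempty open set of $(C,P)$ on which the fiber of
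\[
\Phi(C,P)=(C,F(C,P))
\]
has exactly two points.

\emph{Step 3: continuation.}
The real polynomial map $\Phi$ is proper, because $\tr F_0=|P|^2$, and it is an
immersion off $Z$. Hence $Z^*=\Phi^{-1}(\Phi(Z))$ is closed and semialgebraic.
As $\Phi$ is locally injective on $Z^*\setminus Z$, we have
$\dim Z^*\le\dim Z$. The complement $W$ of $Z^*$ is therefore open, connected and
of full measure.

Let $y\in W$. Its fiber is compact and avoids $Z$, so it is a finite set
$\{y_1,\dots,y_s\}$. Choose disjoint neighborhoods $U_j$ of the $y_j$ on which
$\Phi$ is injective, and such that near $\Phi(y)$ each $\Phi(U_j)$ is the zero
set of a real analytic map $g_j$. By properness, the fibers of all $y'$ in a
small ball around $y$ lie in $\bigcup U_j$. Thus
\[
\#\Phi^{-1}(\Phi(y'))=\#\{j:\ g_j(\Phi(y'))=0\}.
\]
On this ball, each $g_j\circ\Phi$ vanishes identically or only on a null set. So
the size of the fiber is almost everywhere constant near each point of $W$, and
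hence on $W$. By Step~2 the constant is two. The set of points whose fiber does
not have two elements is therefore semialgebraic and null. Choose $f\ne0$
vanishing on this set, on $Z$, and on $\{P=0\}$.
\end{proof}

\subsection{Fitting the response at positive times}

High derivatives are hard to estimate from data. For this reason \cite{HLZ}
also proposes to fit derivatives of order at most one at several times. That
strategy is consistent as well.

\begin{corollary}\label{cor}
In case (ii) or (iii), suppose that $f(C,P)\ne0$, $DD^\top>0$ and $R\ge|P|$.
There is $T>0$ such that, for any $0<t_1<\dots<t_{2m-2}\le T$, the only solutions
with $|\tilde P|\le R$ of
\[
\hat k(0)=k(0),\qquad \hat k'(0)=k'(0),\qquad
\hat k(t_j)=k(t_j)\quad(1\le j\le2m-2)
\]
are $(S,C,\pm P)$.
\end{corollary}

\begin{proof}
The first two equations give $\tilde S=S$ and $\tilde C=C$, and we normalize
$S=I$. Changing the sign of $\tilde P$ if necessary, let
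$\delta=|\tilde P-P|=\min_\pm|\tilde P\pm P|$. Let $\mu,\tilde\mu$ be the two
stationary path laws on $[0,1]$. Girsanov's theorem bounds their relative
entropy by $\frac12\E|(DD^\top)^{-1/2}(\tilde N-N)|^2=O(\delta^2)$. The relative
entropy dominates the integral in the Cauchy--Schwarz bound
\[
|\E_{\tilde\mu}X-\E_\mu X|^2\le
2(\E_{\tilde\mu}X^2+\E_\mu X^2)\int\big(\sqrt{d\tilde\mu}-\sqrt{d\mu}\big)^2 .
\]
Apply this to the entries $X$ of $(\cL^{2m}x)(x(t))\,x(0)^\top$. Their second
moments are bounded, because all one-time marginals are standard Gaussian. Also
$\E|\tilde\cL^{2m}x-\cL^{2m}x|^2=O(\delta^2)$. By \eqref{der}, the difference
$\Delta=\hat k-k$ thus satisfies $|\Delta^{(2m)}|\le c_1\delta$ on $[0,1]$,
uniformly for $|\tilde P|\le R$.

Each entry of $\Delta$ has $2m$ zeros in $[0,T]$, counted with multiplicity. By
Rolle's theorem, each of its derivatives of order below $2m$ has a zero there.
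For $T\le1$, integration gives $\sum_{i<2m}|\Delta^{(i)}(0)|\le c_2T\delta$. Now
\eqref{stab} yields $\delta\le cc_2T\delta$, so $\delta=0$ when $T$ is small.
\end{proof}

\section{General nonlinear diffusions}

Let $\Theta\subset\R^d$ be open, and consider the family
\begin{equation}\label{general}
p\propto e^{-V(x,\theta)},\qquad
\cL g=p^{-1}\nabla\cdot\big(pK(x,\theta)\nabla g\big),\qquad\theta\in\Theta .
\end{equation}
Here $K$ is an $n\times n$ matrix, $bb^\top=K+K^\top$, and
$a_j=\sum_i(\partial_iK_{ij}-K_{ij}\partial_iV)$. This is the standard
representation of a diffusion with a given equilibrium, in which the skew part
of $K$ carries the stationary current (see \cite{MCF}). We assume:
\begin{enumerate}
\item[(H1)] $V$ and $K$ are smooth in $(x,\theta)$, and at every point
$K+K^\top$ is positive semidefinite and nonzero.
\item[(H2)] For each compact $\Theta_0\subset\Theta$, put
$\rho=\sup_{\Theta_0}e^{-V}$. The functions $1+|x|$,
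$\sup_{\Theta_0}|\partial^\alpha_{x,\theta}V|$ and
$\sup_{\Theta_0}|\partial^\alpha_{x,\theta}K|$ belong to $L^r(\rho\,dx)$ for all
$\alpha$ and all $1\le r<\infty$.
\end{enumerate}

The sign ambiguity in Section~3 shows that \eqref{fit} cannot be consistent for
every family. We shall prove that every such failure is removed by replacing
$V(x,\theta)$ with $V(x,\theta)+\varphi(x)$ for a generic $\varphi$. This adds
$-K^\top\nabla\varphi$ to the drift and leaves the noise unchanged. The same
$\varphi$ is used for the true and trial models, and it does not depend on
$\theta$.

Fix a nonempty open set $\Omega\subset\R^n$. Let $\cX$ be the separable Fr\'echet
space of Schwartz functions that vanish outside $\Omega$. Call a closed set
$\mathcal T\subset\cX$ \emph{thin} if there is a finite-dimensional subspace
every translate of which meets $\mathcal T$ in a Lebesgue null set. Call a set
\emph{negligible} if it is covered by countably many thin sets. Thin sets are
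nowhere dense, so the complement of a negligible set is residual and contains
arbitrarily small functions. It is also prevalent in the sense of \cite{HSY}.

\begin{theorem}\label{thm:gen}
Assume (H1) and (H2), and let $m>1+d/n$. For all $\varphi\in\cX$ outside a
negligible set, the family \eqref{general} with $V+\varphi$ in place of $V$ has
the following property. For all $\theta,\tilde\theta\in\Theta$, the equations
\eqref{fit} imply
\begin{equation}\label{same}
K(\cdot,\tilde\theta)=K(\cdot,\theta)\quad\text{and}\quad
\nabla V(\cdot,\tilde\theta)=\nabla V(\cdot,\theta)\qquad\text{on }\Omega .
\end{equation}
In particular, the drift and $bb^\top$ are recovered everywhere if
$\Omega=\R^n$, or if $V$ and $K$ are real analytic in $x$.
\end{theorem}

For fixed $n$, the linear growth of $m$ in $d$ is necessary. If $V$ does not
depend on $\theta$, then recovering $\theta$ means that the continuous map
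$\theta\mapsto(M_1,\dots,M_{2m-1})$ is injective. By invariance of domain, this
requires $(2m-1)n^2\ge d$.

\subsection{The second variation of the essential statistics}

From now on, $p,\tilde p,\cL,\tilde\cL$ and $B$ refer to the perturbed family.
Put $G_i(\varphi,\theta,\tilde\theta)=\hat M_i-M_i$. By \eqref{der}, (H2) and
dominated convergence, all iterated directional derivatives of $G_i$ exist and
are jointly continuous. We call such maps smooth, and write $\partial_\psi$ for
the derivative in $\varphi$ along $\psi$. Define
\[
\eta_i(x,\xi)=\tilde p\,(\xi^\top\tilde K\xi)^{i-1}\tilde K^\top\xi
-p\,(\xi^\top K\xi)^{i-1}K^\top\xi,\qquad i\ge1 .
\]

\begin{lemma}\label{second}
Let $\chi\in C_c^\infty(\Omega)$, $\xi\ne0$ and
$\psi=\chi(x)\cos(\lambda\xi^\top x)$. For $i\ge1$,
\begin{equation}\label{symbol}
\lim_{\lambda\to\infty}\lambda^{-2i}\,\partial_\psi^2G_i
=(-1)^i\int\eta_i(x,\xi)\,\xi^\top\chi(x)^2\,dx .
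\end{equation}
If \eqref{same} fails, then $\eta_i$ vanishes identically on $\Omega\times\R^n$
for at most one $i$.
\end{lemma}

\begin{proof}
Replacing $\varphi$ by $\varphi+s\psi$ changes $B$ to $B+s\nabla\psi$ and $\cL$
to $\cL+s\mathcal D$, where $\mathcal Dg=-\nabla\psi^\top K\nabla g$. The first
two $s$-derivatives of the normalized density at $s=0$ are bounded by a constant
times $p$, uniformly in $\lambda$. Expand
$(\cL+s\mathcal D)^ix=v_0+sv_1+s^2v_2+\cdots$. Both $v_1$ and $v_2$ are supported
in the support of $\chi$. Each term of $v_2$ contains $\mathcal D$ twice and
$\cL$ exactly $i-2$ times, so it carries at most $3+2(i-2)$ derivatives of $\psi$
in total. Thus $v_2=O(\lambda^{2i-1})$. The leading term of $v_1$ comes from
$\cL^{i-1}\mathcal Dx$:
\[
v_1=(-1)^{i-1}\lambda^{2i-1}(\xi^\top K\xi)^{i-1}K^\top\xi\,
\chi\sin(\lambda\xi^\top x)+O(\lambda^{2i-2}).
\]
Also $\nabla\psi=-\lambda\xi\chi\sin(\lambda\xi^\top x)+O(1)$. By \eqref{der},
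\[
\partial_\psi^2M_i=2\int v_1\nabla\psi^\top p\,dx+O(\lambda^{2i-1}).
\]
The Riemann--Lebesgue lemma replaces $2\sin^2$ by $1$ in the limit. The same
calculation applies to $\hat M_i$, with $\tilde K$ and $\tilde p$. This proves
\eqref{symbol}.

Suppose that $\eta_i\equiv\eta_j\equiv0$ with $i<j$. Fix $x\in\Omega$, and put
$\kappa=\xi^\top K\xi$ and $\tilde\kappa=\xi^\top\tilde K\xi\ge0$. By (H1),
$\kappa>0$ for a dense set of $\xi$. Multiplying by $\xi^\top$ gives
$\tilde p\tilde\kappa^i=p\kappa^i$ and $\tilde p\tilde\kappa^j=p\kappa^j$. For
these $\xi$ it follows that $\tilde\kappa=\kappa$ and $\tilde p=p$, and then that
$\tilde K^\top\xi=K^\top\xi$. Hence \eqref{same} holds.
\end{proof}

\subsection{Consistency for a generic background potential}

We need the following form of the usual dimension count.

\begin{lemma}\label{count}
Let $Y$ be a second countable manifold of dimension $e$, and let
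$Z\subset\cX\times Y$. Suppose that near each $z\in Z$ there is a smooth map $g$
into $\R^{e+1}$ which vanishes on $Z$ and whose derivative in $\varphi$ at $z$ is
onto. Then the projection of $Z$ to $\cX$ is negligible.
\end{lemma}

\begin{proof}
Choose $\psi_0,\dots,\psi_e$ such that $(\partial_{\psi_j}g_i)$ is invertible on
an open neighborhood of $z$. Inside it, take a closed neighborhood
$\cX_0\times Y_0$ with $Y_0$ compact. The projection of
$\{g=0\}\cap(\cX_0\times Y_0)$ is closed. For fixed $\varphi$, the implicit
function theorem shows that the solutions of $g(\varphi+\sum s_j\psi_j,y)=0$ in
this neighborhood lie on countably many smooth graphs $s=s(y)$. The image of an
$e$-dimensional manifold in $\R^{e+1}$ is null, so the projection is thin.
Countably many such neighborhoods cover $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $Y\subset\R^{2d}$ be the open set of pairs $y=(\theta,\tilde\theta)$ for
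which \eqref{same} fails. Choose a set $\mathcal I$ of $2m-2$ indices in
$\{1,\dots,2m-1\}$, and a row index $r(i)$ for each $i\in\mathcal I$. Let
$U\subset\cX\times Y$ be the open set on which, for every $i\in\mathcal I$, the
component $\eta_i^{r(i)}$ is not identically zero on $\Omega\times\R^n$. By
Lemma~\ref{second}, the finitely many sets $U$ obtained in this way cover
$\cX\times Y$. Fix one of them, and let $G$ list row $r(i)$ of $G_i$ for all
$i\in\mathcal I$. It takes values in $\R^\ell$, where $\ell=n(2m-2)>2d$. It
suffices to show that the zeros of $G$ in $U$ have negligible projection.

We first claim that, at each point of $U$ and for each nonzero
$c=(c_i)_{i\in\mathcal I}\in\R^\ell$, the Hessian of $c^\top G$ in $\varphi$ is
nondegenerate on subspaces of every finite dimension. Let $i$ be the largest
index with $c_i\ne0$. For some $x\in\Omega$, the expression
$\eta_i^{r(i)}(x,\xi)\,c_i^\top\xi$ is a product of two nonzero polynomials in
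$\xi$. Hence, for some $\xi$, it has a strict constant sign on a ball in
$\Omega$. Take any finite number of nonzero cutoffs $\chi_j$ with disjoint
supports in that ball, and put $\psi_j=\chi_j\cos(\lambda\xi^\top x)$. By
\eqref{symbol} and polarization,
\[
\lambda^{-2i}\,\partial_{\psi_j}\partial_{\psi_k}(c^\top G)\longrightarrow
(-1)^i\,c_i^\top\xi\int\eta_i^{r(i)}(x,\xi)\,\chi_j\chi_k\,dx .
\]
The limit is an invertible diagonal matrix, which proves the claim.

Let $Z_1$ consist of the triples $(\varphi,y,c)$ with $(\varphi,y)\in U$,
$|c|=1$ and $\partial_\psi(c^\top G)=0$ for all $\psi\in\cX$. By the claim,
Lemma~\ref{count} applies to $Z_1$ with $e=2d+\ell-1$ and
$g=(\partial_{\psi_j}(c^\top G))_{j=0}^e$. So the projection of $Z_1$ is
negligible.

Let $Z_2$ consist of the zeros of $G$ in $U$ at which $\partial_\varphi G$ is
onto. Lemma~\ref{count} applies to $Z_2$ with $e=2d$, taking for $g$ any $2d+1$
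components of $G$. Every zero of $G$ in $U$ either belongs to $Z_2$ or extends to
a point of $Z_1$. This completes the proof.
\end{proof}

\subsection{A Langevin model}

The Langevin example of \cite{HLZ} has the form \eqref{general} in the variables
$(x,v)$, with
\[
V=\frac{U(x)+v^2/2}{k_BT},\qquad
K=k_BT\begin{pmatrix}0&1\\-1&\gamma\end{pmatrix},\qquad
U=\epsilon(e^{-2z}-2e^{-z}+0.01z^2),\quad z=a(x-x_0).
\]
The coefficients are analytic and grow at most exponentially, while $e^{-V}$ has
Gaussian decay, locally uniformly in the five positive parameters. So (H1) and
(H2) hold. Moreover, $K$ determines $k_BT$ and $\gamma$, and $U'$ determines
$a$, $\epsilon$ and $x_0$. After a generic potential $\varphi(x,v)$ supported in
any prescribed disc is added, the method with $m=4$ therefore recovers all five
parameters, whatever their true values.

\section{Concluding discussion}

The observable and forcing that identify linear models also identify large
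classes of nonlinear ones. For quadratic models with a Gaussian equilibrium, the
sign found in the triad example of \cite{HLZ} is generically the only
obstruction, in every dimension and for every linear pattern of interactions.
For general smooth families, one small background potential removes all
obstructions at all parameter values.

These results concern exact statistics. We have not estimated sampling errors,
the constant in \eqref{stab}, or the time $T$ in Corollary~\ref{cor}. The
exceptional sets are not explicit, and Theorem~\ref{thm:gen} makes no assertion
about the particular choice $\varphi=0$. Extending Theorem~\ref{thm:quad} to
drifts of higher degree by the same route would require control of resonances of
higher multiplicity than those in Appendix~A.

\section*{Appendix A: The linearized problem for the turbulence models}

Here we prove Lemma~\ref{codim}. Call $C$ \emph{good} if \eqref{lin} forces
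$\dot P=0$. The other matrices form an algebraic set, since \eqref{lin} reduces
to a finite linear system by the Cayley--Hamilton theorem. It suffices to find a
good matrix on every irreducible hypersurface $H\subset\CC^{n\times n}$. Equation
\eqref{lin} says that the first variation of \eqref{kernel} vanishes. If
$\dot P=sP$, that variation is $2sPe^{t\Gamma}P^\top$. The kernel \eqref{kernel}
is nonzero in each case below, so we need only show that $\dot P\in\CC P$.

\emph{Generic bases.}
The range of $P$ has dimension at least two. Indeed, $P(z,z)=Q(z)v$ would give
$(v^\top z)Q(z)\equiv0$. We claim that, outside a subset of $GL_n(\CC)$ of
codimension at least two, the basis $(r_j)$ has the following properties.
\begin{enumerate}
\item[(a)] $u_{jk}\ne0$ and $w_{jk}\ne0$ for $j\ne k$.
\item[(b)] Either all $u_{jj}$ are nonzero, or all $w_{jj}$ are nonzero.
\item[(c)] The broken edges all meet one node. The same holds for the basis
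$(l_j)$.
\end{enumerate}
Passing to the dual basis is an automorphism of the variety $GL_n$, so in (a) and
(c) it is enough to consider $(r_j)$.

For (a), a common factor of the components of $P(z,z')$ is bilinear, or linear
in one argument. In the second case, symmetry also gives a common bilinear
factor. Either way the range of $P$ would have dimension one. So the common
zeros have codimension at least two.

For (b), the greatest common divisor of the components of $P(z,z)$ has degree at
most one, for the same reason. If it is constant, there is nothing to prove. If
it is $v^\top z$, we need only show that the irreducible hypersurfaces
$\{v^\top r_j=0\}$ and $\{v^\top l_k=0\}$ are different. Since $n\ge3$, we can
choose $r_j\notin\CC v$ with $v^\top r_j=0$, and complete it to a basis with
$\sum_ir_i=v$. Then $v^\top l_k=1$.

For (c), every irreducible factor of $r_k^\top P(r_j,r_j)$ involves $r_j$, again
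because the range of $P$ is not a line. A factor shared with
$r_{k'}^\top P(r_{j'},r_{j'})$ therefore involves both $r_j$ and $r_{j'}$. This
forces $j=j'$ or $(j',k')=(k,j)$, so the two edges meet. Thus two disjoint edges
are simultaneously broken only in codimension two. As the graph has no triangles,
edges that meet pairwise have a common node. This proves the claim.

\emph{Case 1: $H$ contains a nonresonant matrix.}
Pull back the equation of $H$ by
$(r,\lambda)\mapsto r\operatorname{diag}(\lambda)r^{-1}$, with $\lambda$
nonresonant. Its zero set is nonempty and hence has codimension at most one. So
$H$ contains a nonresonant matrix with an eigenbasis satisfying (a)--(c). For this
matrix,
\begin{equation}\label{pair}
\dot u_{jk}w_{jk}^\top+u_{jk}\dot w_{jk}^\top=0
\end{equation}
at every node, where the dots refer to $\dot P$. These equations are symmetric
in the two bases, so by (a) and (b) we may assume that all $w_{jk}$ are nonzero.
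Then $\dot u_{jk}\in\CC u_{jk}$ at every node, and Lemma~\ref{sync} applies by
(c).

Otherwise $H$ consists of resonant matrices. For some labeling of its
eigenvalues, a resonant matrix satisfies one of
\[
\lambda_1+\lambda_2=\lambda_3+\lambda_4\quad(n\ge4),\qquad
\lambda_1+\lambda_2=2\lambda_3,\qquad \lambda_1=\lambda_2 .
\]
Each condition defines a proper algebraic set. This set is irreducible, since it
consists of the conjugates of a linear space of triangular matrices. Hence $H$
is one of these three sets, and we may choose any matrix in it. Take eigenvalues
generic subject to the given relation. Take a basis for which all edges are
intact, all $w_{jk}\ne0$, $r_3^\top u_{12}\ne0$, and $w_{12},w_{33}$ are linearly
independent. These are nonempty Zariski open conditions, the last because the
range of $P$ has dimension at least two.

\emph{Case 2: $\lambda_1+\lambda_2=\lambda_3+\lambda_4$.}
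Take $Cr_j=\lambda_jr_j$. Then \eqref{pair} holds except at $12$ and $34$, and
Lemma~\ref{sync} applies with $\mathcal Z=\{12,34\}$.

\emph{Case 3: $\lambda_1+\lambda_2=2\lambda_3$.}
Again take $Cr_j=\lambda_jr_j$. Now \eqref{pair} holds except at $12$ and $33$,
where we have
\[
2(\dot u_{12}w_{12}^\top+u_{12}\dot w_{12}^\top)
+\dot u_{33}w_{33}^\top+u_{33}\dot w_{33}^\top=0 .
\]
Since $w_{12}$ and $w_{33}$ are independent,
$\dot u_{33}=\alpha u_{12}+\beta u_{33}$ for some scalars $\alpha,\beta$.
Multiplying by $r_3^\top$ and using \eqref{cyc} gives $\alpha=0$. So
Lemma~\ref{sync} applies with $\mathcal Z=\{12\}$.

\emph{Case 4: $\lambda_1=\lambda_2$.}
Take $Cr_2=\lambda_1r_2+r_1$, and $Cr_j=\lambda_jr_j$ for $j\ne2$. For $j,k\ge3$
we have \eqref{pair}. In \eqref{kernel}, the factors multiplying
$2e^{(\lambda_1+\lambda_k)t}$, $k\ge3$, and $e^{2\lambda_1t}$ are respectively
\begin{gather}
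t\,u_{1k}w_{2k}^\top+\big(u_{1k}w_{1k}^\top+u_{2k}w_{2k}^\top\big),\label{J1}\\
t^2u_{11}w_{22}^\top+2t\big(u_{11}w_{12}^\top+u_{12}w_{22}^\top\big)
+\text{const}.\label{J2}
\end{gather}
Varying the leading coefficients shows that $\dot u_{jk}\in\CC u_{jk}$ whenever
$j,k\ne2$. These nodes form a connected graph. As in Lemma~\ref{sync}, it follows
that $\dot u_{jk}=su_{jk}$ there, for a single $s$. The leading coefficients
then give $\dot w_{2k}=-sw_{2k}$ for $k\ge2$. Put $E=\dot P-sP$. Varying the next
coefficients in \eqref{J1} and \eqref{J2} yields
\[
E_{2k}w_{2k}^\top=-u_{1k}(\dot w_{1k}+sw_{1k})^\top\quad(k\ge3),\qquad
E_{12}w_{22}^\top=-u_{11}(\dot w_{12}+sw_{12})^\top .
\]
Thus $E_{2k}\in\CC u_{1k}$ and $E_{12}\in\CC u_{11}$. By \eqref{cyc},
$r_k^\top E_{2k}=-\frac12r_2^\top E_{kk}=0$, whereas $r_k^\top u_{1k}\ne0$. So
$E_{2k}=0$ for $k\ge3$. Next,
$r_3^\top E_{12}=-r_1^\top E_{23}-r_2^\top E_{13}=0$, whereas
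$r_3^\top u_{11}\ne0$. So $E_{12}=0$. Lemma~\ref{sync} with $\mathcal Z=\{22\}$
finishes the proof.\qed

\section*{Appendix B: The reduction to order $m=2n$}

Here we prove Lemma~\ref{trunc} in case (iii), for $n\ge4$. Let $\cO$ be the
block column with blocks $P\Gamma^j$, and let $\cR$ be the block row with blocks
$\Gamma^jP^\top$, for $0\le j\le2n-2$. The blocks of $\cO\cR$ and $\cO\Gamma\cR$
are the $\Sigma_j$ with $j\le4n-3\le2m-3$.

\emph{Full rank suffices.}
Suppose that $\cO$ is injective and $\cR$ is onto. We use the classical
uniqueness argument for minimal realizations \cite{HK}. If $P'$ has the same
$\Sigma$, then $\cO'\cR'=\cO\cR$. This gives $\cO'=\cO X$ and $\cR'=X^{-1}\cR$ for
an invertible $X$. Then $\cO'\Gamma\cR'=\cO\Gamma\cR$ gives $X\Gamma=\Gamma X$,
and so $P'\Gamma^j(P')^\top=PX\Gamma^jX^{-1}P^\top=\Sigma_j$ for all $j$. In the
linearized problem, $\dot\cO\cR+\cO\dot\cR=0$ gives $\dot\cO=\cO X$ and
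$\dot\cR=-X\cR$ for some $X$. The second equation gives $X\Gamma=\Gamma X$, and
\eqref{lin} follows.

Since $\cR(C,P)=\cO(C^\top,P)^\top$, it remains to show that the algebraic set
$A$ on which $\cO$ is not injective has codimension at least two.

\emph{The space $\cV$.}
Let $e_1,\dots,e_n$ be the standard basis, and let $C_*e_j=e_{j-1}$ with
$e_0=0$. For a skew matrix $\omega$, put $P_\omega(z,z)=z_1\omega z$. Then
$P_\omega\in\cV_\CC$ and $P_\omega(Y)=\omega Ye_1$. For $C=C_*$ we have
$\Gamma^{2n-1}=0$. Thus $\ker\cO$ is $\Gamma$-invariant, and if it is nonzero it
contains a nonzero element of $\ker\Gamma$.

The equation $\Gamma Y=0$ reads $Y_{j,k+1}=-Y_{j+1,k}$, where entries with an
index $n+1$ are zero. So $Y$ is determined by its first column, and
$Y_{1k}=(-1)^{k-1}Y_{k1}$. By symmetry, that column lies in
$L=\operatorname{span}(e_1,e_3,\dots)$. Hence $(C_*,P_\omega)\notin A$ whenever
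$\omega$ is injective on $L$. Annihilating a given nonzero vector imposes $n-1$
independent conditions on $\omega$. The remaining $\omega$ therefore have
codimension at least
\[
(n-1)-(\dim L-1)=\lfloor n/2\rfloor\ge2 .
\]

In particular, $A$ is not the whole space. It is invariant under separate
scalings of $C$ and $P$, and under
\begin{equation}\label{action}
(C,P)\mapsto\big(g^{-1}Cg,\ g^\top P(g\,\cdot,g\,\cdot)\big),\qquad g\in GL_n(\CC).
\end{equation}
Suppose that $A$ has a hypersurface component, with irreducible equation $h$.
Connected groups preserve components, and $SL_n$ has no nontrivial characters.
So $h$ is $SL_n$-invariant and homogeneous in each of $C$ and $P$. The polynomial
$\omega\mapsto h(C_*,P_\omega)$ vanishes at most in codimension two, so it is a
nonzero constant. Hence $h$ has degree zero in $P$, has positive degree in $C$,
and does not vanish at $C_*$. But $C_*$ is $SL_n$-conjugate to $2C_*$, which
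forces $h(C_*)=0$. This contradiction settles the case $\cN=\cV$.

\emph{The space $\cV^0$.}
Regard \eqref{action} as a map from $GL_n\times\CC^{n\times n}\times\cV^0_\CC$ to
$\CC^{n\times n}\times\cV_\CC$. The subspace $\cV^0_\CC$ is defined by $P(I)=0$,
and on it the derivative of $g\mapsto g^\top P(gg^\top)$ at $g=I$ is
$\dot g\mapsto P(\dot g+\dot g^\top)$. So the map is a submersion wherever $P$ is
onto $\CC^n$. Since $A$ is invariant, its intersection with that part of
$\CC^{n\times n}\times\cV^0_\CC$ has codimension at least two.

Finally, for $y\ne0$ the map $P\mapsto y^\top P$ has rank at least $n(n+1)/2-1$
on $\cV_\CC$. To see this, use \eqref{action} to take $y=e_1$. For arbitrary
linear forms $\beta_j$, the components $P_1(z,z)=\sum_{j\ge2}z_j\beta_j(z)$ and
$P_j(z,z)=-z_1\beta_j(z)$, $j\ge2$, define an element of $\cV_\CC$. Restriction
to $\cV^0_\CC$ lowers the rank by at most $n$, and $y$ varies in a projective
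space of dimension $n-1$. The $P\in\cV_\CC^0$ that are not onto thus have
codimension at least $n(n+1)/2-2n\ge2$.\qed

\end{document}
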